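# The Exact Trade-off between Queue Length Regret and Maximum Waiting Time in Contextual Queueing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual queueing bandits, a scheduler learns context-dependent service rates and is compared with an oracle that always serves the fastest job. Bae, Kang and Lee (2026) proved that queue length regret can decay polynomially, and they left open the extension to a maximum waiting time constraint. We determine how far such an extension can go. For every stable instance with continuously distributed service rates, we give an explicit function $w^*$ such that regret $T^{-\alpha}$ forces one of the jobs arriving by round $T$ to wait $(w^*(\alpha)-o(1))\log T$ rounds, almost surely. A horizon-free learning algorithm, CQB-Guard, matches this constant for every $\alpha\le 1/2$. In heavy traffic, a rate-optimal learner can therefore halve the oracle's longest wait and can do no better. At load $\rho$ near one, keeping the longest wait within a factor $C>1$ of its minimum reduces the best regret exponent from $1/2$ to about $C(1-\rho)/4$.

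## 1 Introduction

Service platforms want short queues, and they also promise that no job will wait too long. Serving fast jobs first achieves the first goal but can starve slow jobs. For this reason, schedulers that rank jobs by learned predictions include rules that promote old jobs (Fu et al., 2024).

Contextual queueing bandits (Bae, Kang and Lee, 2026) formalize the first goal when service rates must be learned from job features. That work proved a queue length regret bound of $\widetilde{\mathcal O}(T^{-1/4})$. Bae and Lee (2026a,b) improved it to the minimax rate $\widetilde{\mathcal O}(T^{-1/2})$. These results place no constraint on individual jobs, and the original paper lists a maximum waiting time constraint as a future direction.

We show that the decay exponent of the regret determines how short the longest wait $M_T$ can be. With known rates, $M_T/\log T$ tends to a constant $1/\gamma_{\rm F}$ under first-in first-out (FIFO) service, and to a larger constant $1/\gamma_{\rm B}$ under the oracle. In heavy traffic these have orders $(1-\rho)^{-1}$ and $(1-\rho)^{-2}$. Our contributions are as follows.

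- **Lower bound.** Every policy with regret $T^{-\alpha+o(1)}$, even on time average, has $\liminf M_T/\log T\ge w^*(\alpha)$ almost surely (Theorem 5.4). This holds on each instance, even for policies that know it. A second form covers policies tuned to one horizon, such as CQB-$\varepsilon$ of Bae, Kang and Lee.

- **Matching algorithm.** Given targets $\alpha\le1/2$ and $w$, CQB-Guard has regret $\widetilde{\mathcal O}(T^{-\alpha})$ and $\limsup M_T/\log T\le w$ on every instance with $w>w^*(\alpha)$ (Theorem 6.3). It does not know the horizon, arrival rate, context distribution or server parameters.

- **Shape of the frontier.** If $p_0$ is the smallest best-server rate, then
$$0\le w^*(\alpha)-\max\{1/\gamma_{\rm F},\ \alpha/\gamma_{\rm B}\}\le 3/p_0$$
(Proposition 4.2). So a policy with exponent $\alpha$ inherits an $\alpha$ fraction of the oracle's longest wait. Under a mild condition, sufficiently small exponents cost nothing relative to FIFO.

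## 2 Related Work

**Queueing Bandits.** Queue length regret goes back to Krishnasamy et al. (2016). Freund et al. (2023) study the transient backlog caused by learning. For contextual jobs, Bae and Lee (2026a) prove upper and lower bounds of order $T^{-1/2}$ up to logarithms. Bae and Lee (2026b) attain this rate without knowing the horizon, assuming only a load below one. Their lower bounds come from the difficulty of estimation. Ours comes from the order of service, and under a tight waiting limit it is polynomially larger.

**Tails in Scheduling.** With light-tailed job sizes, FIFO has the best exponential decay rate of delay (Stolyar and Ramanan, 2001), and its longest wait grows logarithmically (Iglehart, 1972). Priority rules can decay as slowly as the busy period (Nuyens and Zwart, 2006). The two endpoints of our frontier are thus classical. Yu and Scully (2024) and Charlet and Van Houdt (2026) optimize the constant in front of the FIFO tail.

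The closest work is that of Scully and van Kreveld (2025), who modify the Gittins policy to keep a nearly optimal mean while avoiding the worst decay rate. To our knowledge, the exact trade-off proved here is new even for known service rates.

## 3 Problem Setting

We use the model of Bae, Kang and Lee (2026). The set of waiting jobs in round $t$ is $\mathcal X_t$, with $\mathcal X_1=\emptyset$ and $Q(t)=|\mathcal X_t|$. In each round, a policy may attempt one waiting job on one of $K$ servers. A job with context $x$ attempted on server $k$ departs with probability $f(x,k)=\mu(x^\top\theta_k^*)$, where $\mu$ is the logistic function. A new job then arrives with probability $\lambda>0$.

The *rate* of a context is $p(x)=\max_k f(x,k)$. The oracle attempts a job of highest rate on its best server. With $Q^*$ denoting its queue length, the regret is $R_T=\mathbb E[Q(T)-Q^*(T)]$.

*Job $j$* is the job arriving in round $j$. It has context $x^{(j)}$ and rate $p_j$. If it departs in round $t$, its waiting time is $W_j=t-j$. Set $W_j=0$ if there is no arrival and $W_j=\infty$ if the job never departs. The longest wait is $M_T=\max_{j\le T}W_j$.

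**Assumption 3.1.** Contexts are i.i.d. copies of a vector $X$ with $\|X\|_2\le1$. Each $\theta_k^*$ lies in $\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le S\}$, where $S$ is known.

**Assumption 3.2.** The rate $P=p(X)$ satisfies $\rho:=\lambda\,\mathbb E[1/P]<1$.

**Assumption 3.3.** The distribution function $H$ of $P$ is continuous.

The first two assumptions follow from those of the original stochastic setting. The third holds whenever $X$ has a density and no $\theta_k^*$ is zero. Some heterogeneity is needed for a trade-off, since the oracle is FIFO when all rates are equal.

Let $p_0$ and $p_1$ be the endpoints of the support of $P$. All success probabilities lie in $[\underline p,1-\underline p]$, where $\underline p=\mu(-S)$. Constants may depend on the instance and on the targets $\alpha,w$.

## 4 Challenges and New Techniques

**A Decomposition with Nonnegative Terms.** The policy-switching coupling of Bae, Kang and Lee expresses regret through differences in $\{-1,0,1\}$. A lower bound that isolates one rare event needs terms that are never negative. We obtain them by attaching randomness to jobs.

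Give job $j$ a hidden *size* $N_j\sim{\rm Geom}(p_j)$ on $\{1,2,\dots\}$. Using an independent coin, declare an attempt on $(x,k)$ *effective* with probability $f(x,k)/p(x)$. Job $j$ departs at its $N_j$-th effective attempt. By memorylessness, this reproduces the model.

The policy and the oracle share arrivals and sizes. Let $V_r(t)$ and $V_r^*(t)$ be the total remaining size of their waiting jobs of rate above $r$. Let $J_r(t)$ indicate that the policy makes an effective attempt on such a job in round $t$.

**Lemma 4.1.** *For every policy, $D_r=V_r-V_r^*$ is nonnegative, and*
$$D_r(t+1)=D_r(t)+\mathbf 1\{V_r^*(t)>0\}-J_r(t),\qquad R_t=\int_0^1\mathbb E[D_r(t)]\,dr .$$

The integral formula adapts the work-integral identity of Scully, Grosof and Harchol-Balter (2020).

**The Frontier.** Let $b(p)=-\log(1-p)$. A ${\rm Geom}(p)$ variable has moment generating function
$$\varphi_p(z)=\frac{p}{p-1+e^{-z}}\quad\text{for }z<b(p),$$
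and $\varphi_p(z)=\infty$ otherwise. Write $\ell_p=\log\varphi_p$.

Let $B_t$ be the size arriving in round $t$, which is zero if no job arrives. Let $B_t^q$ count it only when the rate exceeds $q$. Put $\Lambda(z)=\log\mathbb Ee^{zB_t}$ and $\Lambda_q(z)=\log\mathbb Ee^{zB_t^q}$, and define
$$\gamma(q)=\sup_{0\le z<b(q)}\{z-\Lambda_q(z)\},\qquad \gamma_{\rm B}=\gamma(p_0),\qquad \gamma_{\rm F}=\sup\{z<b(p_0):\Lambda(z)<z\}.$$
The function $\gamma$ is nondecreasing. For $0<s<b(p_0)$ and $0\le z<b(p_0)$, let
$$\Phi_q(g,s,z)=e^{-z}\Big(1-\lambda+\lambda\,\mathbb E\max\big\{\varphi_P(z),\ \varphi_P(s)^{g/s}\mathbf 1\{P\le q\}\big\}\Big).$$
For $q$ in $\mathcal Q=\{q\in[p_0,p_1]:\gamma(q)<\gamma_{\rm F}\}$, let
$$\nu(q)=\sup\{s<b(p_0):\Phi_q(\gamma(q),s,z)<1\text{ for some }z\}.$$
The frontier is
$$w^*(\alpha)=\max\Big\{\frac1{\gamma_{\rm F}},\ \sup_{q\in\mathcal Q}\Big[\frac{\alpha}{\gamma(q)}+\frac{1-\alpha}{\nu(q)}\Big]\Big\},\qquad 0\le\alpha\le1. \tag{1}$$

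To read (1), measure the cost of an event by its negative log-probability. Over $T$ rounds, events of cost up to $\log T$ occur. A policy with regret $T^{-\alpha}$ must follow the oracle on events of cost below $\alpha\log T$. Meanwhile, jobs faster than $q$ delay slower ones at cost $\gamma(q)$ per round. The remaining budget $(1-\alpha)\log T$ makes the delayed jobs unusually long, at net cost $\nu(q)$ per round.

**Proposition 4.2.** *The function $w^*$ is convex and nondecreasing, with $w^*(0)=1/\gamma_{\rm F}$ and $w^*(1)=1/\gamma_{\rm B}$. Moreover:*

*(a) $0\le w^*(\alpha)-\max\{1/\gamma_{\rm F},\alpha/\gamma_{\rm B}\}\le3/p_0$.*

*(b) If $\gamma_{\rm F}<b(p_0)$, then $w^*(\alpha)=1/\gamma_{\rm F}$ for all sufficiently small $\alpha>0$.*

*(c) As $\rho\uparrow1$ with $S$ fixed, $\gamma_{\rm F}\sim2(1-\rho)/{\rm Var}(B_1)$ and $\gamma_{\rm B}\sim(1-\rho)\gamma_{\rm F}/4$.*

Both results are proved in Appendix A.

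## 5 Decaying Regret Forces Long Waits

**Idea and Outline.** We construct a *trap*: slow jobs accumulate while faster jobs keep the oracle busy. Attempting a slow job during the trap incurs regret. Leaving them all untouched reveals nothing about their sizes, so they may then prove very long.

Policies in this section may randomize, idle and know the instance. The lemmas concern an arbitrary block of consecutive rounds, numbered from $1$. The first handles limits that no policy can meet.

**Lemma 5.1.** *Let $0<w<1/\gamma_{\rm F}$. There is $c<1$ such that, for every large $L$ and some $n=\mathcal O(L)$,*
$$\mathbb P(B_1+\dots+B_n\ge n+wL)\ge e^{-cL}.$$
*On this event, one of these jobs waits more than $wL$ under every policy.*

**Lemma 5.2.** *Let $0<\alpha<1$ and $1/\gamma_{\rm F}\le w<w^*(\alpha)$. There are levels $r<r'$, a constant $c<1$ and, for every large $L$, integers $n,a=\mathcal O(L)$ with the following property. Let $\mathcal S=\{j\le n:p_j\le r\}$. There is an event $\mathcal T$, determined by the arrivals, the rates and $B_1^{r'},\dots,B_{n+a}^{r'}$ of the block, such that:*

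*(i) $\mathbb P(\mathcal T)\ge e^{-c\alpha L}$.*

*(ii) On $\mathcal T$, we have $B_1^{r'}+\dots+B_i^{r'}\ge i$ for all $i\le n+a$.*

*(iii) On $\mathcal T$, the set $\mathcal S$ is nonempty. Given the arrivals and rates, the event $\mathcal Z=\{a+\sum_{j\in\mathcal S}N_j>wL\}$ then has probability at least $e^{-c(1-\alpha)L}$.*

Let $\mathcal U$ be the event that the policy attempts no job of $\mathcal S$ through round $n+a$.

**Lemma 5.3.** *The regret in the round following the block is at least $(r'-r)\,\mathbb P(\mathcal T\setminus\mathcal U)$. The event $\mathcal T\cap\mathcal U$ does not depend on the sizes in $\mathcal S$. On $\mathcal T\cap\mathcal U\cap\mathcal Z$, a job of $\mathcal S$ waits more than $wL$.*

**Theorem 5.4.** *Let $0<\alpha\le1$.*

*(a) For every $w<w^*(\alpha)$ there are $C,\delta_0>0$ such that, for all $0<\delta<\delta_0$, all $T\ge C\log(1/\delta)$ and every policy,*
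$$\max_{j<T}\mathbb P\big(W_j>w\log(1/\delta)\big)\le\delta\quad\Longrightarrow\quad R_T\ge\delta^\alpha .$$

*(b) Every policy with $\frac1T\sum_{t\le T}R_t\le T^{-\alpha+o(1)}$ satisfies $\liminf_{T}M_T/\log T\ge w^*(\alpha)$ almost surely.*

*Proof sketch.* A trap is much more likely than $e^{-\alpha L}$, so a policy with that regret leaves most traps untouched. A long wait then has probability at least $e^{-cL}/2$, which is much larger than $e^{-L}$. Part (a) uses one block with $L=\log(1/\delta)$. Part (b) uses disjoint blocks with $L=\log T$. The full proof is in Appendix D.1. ∎

The bound in (a) does not improve with $T$. A fixed waiting guarantee in this range therefore rules out vanishing regret.

## 6 Attaining the Frontier while Learning

**Idea and Outline.** The scheduler follows estimated priorities. For each job $j$, it monitors the probability of missing the limit $w\log j$ if FIFO service began now. It switches to FIFO when this risk reaches $j^{\alpha-1}$. For $w>w^*(\alpha)$, a switch has probability below $j^{-\alpha}$. This bounds the regret, and the product of the two probabilities bounds the chance of a miss.

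**Algorithm.** Servers are chosen by inverse gap weighting with offline regression (Abe and Long, 1999; Simchi-Levi and Xu, 2022). Batch $m$ consists of the jobs arriving in $I_m=[2^m,2^{m+1})$. Set $\hat f_0=\hat f_1\equiv1/2$. For $m\ge2$, fit $\hat f_m$ by maximum likelihood over $\Theta^K$, using the first attempt of each job in batch $m-2$.

Let $\hat p_m(x)=\max_k\hat f_m(x,k)$ and fix one maximizing server. Every other server receives probability
$$\pi_m(k\mid x)=\frac1{K+2^{m/2}(\hat p_m(x)-\hat f_m(x,k))},$$
and the maximizer receives the rest.

A job $j\in I_m$ has score $\hat p^{(j)}=\hat p_m(x^{(j)})$. Each of its attempts draws a fresh server from $\pi_m$, and so succeeds with probability $\tilde p_j=\sum_k\pi_m(k\mid x^{(j)})f(x^{(j)},k)$. With independent $G_i\sim{\rm Geom}(\hat p^{(i)})$, define
$${\rm risk}_j(t)=\mathbb P_G\Big(t-1-j+\sum_{i\in\mathcal X_t,\ i\le j}G_i>w\log j\Big).$$

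> **Algorithm 1: CQB-Guard$(\alpha,w)$.** In each round $t$:
> 1. If the queue is empty, set the mode to *priority* and end the round.
> 2. If some waiting job has $j<t/2$, set the mode to *FIFO*.
> 3. If the mode is still *priority* and some waiting job has ${\rm risk}_j(t)\ge j^{\alpha-1}$, set the mode to *FIFO*.
> 4. Attempt the job of highest score in *priority* mode, and the oldest job in *FIFO* mode.

Every model is available when needed. If jobs from batches $m-2$ and $m$ wait together, Step 2 applies. The model of the oldest job uses only departed jobs.

**Regret Analysis.** Put ${\rm err}_j=|\hat p^{(j)}-p_j|+p_j-\tilde p_j$, with ${\rm err}_j=0$ if no job arrives. Let $\omega_t=\lceil C_1\log t\rceil$. The *good event* $\mathcal E_t$ requires that the queue is empty in some round of $[t-\omega_t,t]$, and that ${\rm err}_j\le t^{-1/6}$ for all $j\in[t-\omega_t,t)$. For large $t$, it is determined by the history before round $t$.

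**Lemma 6.1.** *We have $\mathbb E[{\rm err}_j]=\mathcal O(j^{-1/2}\log j)$. If $C_1$ is large enough, then $\mathbb P(\mathcal E_t^c)=\mathcal O(t^{-5})$.*

**Lemma 6.2.** *If $w>w^*(\alpha)$, there is $\eta>0$ such that round $t$ is in FIFO mode with probability $\mathcal O(t^{-\alpha-\eta})$.*

**Theorem 6.3.** *Let $0<\alpha<1$ and $w>w^*(\alpha)$. For some $\eta'>0$, CQB-Guard satisfies*
$$R_T=\mathcal O(T^{-1/2}\log^3T)+o(T^{-\alpha}),\qquad \mathbb P(W_j>w\log j)=\mathcal O(j^{-1-\eta'}).$$
*In particular, $\limsup_T M_T/\log T\le w$ almost surely. If true rates and best servers are used, then $R_T=o(T^{-\alpha})$.*

*Proof sketch.* By Lemma 4.1, only the current busy period contributes to regret. Lemmas 6.1 and 6.2 bound each of its rounds. The risk grows by at most a constant factor per round, so a job that is present before a switch has risk $\mathcal O(j^{\alpha-1})$ at the switch. The full proof is in Appendix D.2. ∎

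**Corollary 6.4.** *Almost surely, $M_T/\log T$ tends to $1/\gamma_{\rm F}$ under best-server FIFO and to $1/\gamma_{\rm B}$ under the oracle. As $\rho\uparrow1$ with $S$ fixed:*

*(a) Subject to regret $\widetilde{\mathcal O}(T^{-1/2})$, the infimum of $\limsup M_T/\log T$ is $1/2+o(1)$ times the oracle's value.*

*(b) Subject to $\limsup M_T/\log T\le C/\gamma_{\rm F}$ with $C>1$ fixed, the supremum of attainable regret exponents is $(1+o(1))\,C(1-\rho)/4$.*

**Example.** Let $d=K=1$, $\lambda=1/2$ and $X\sim{\rm Unif}[1/2,1]$, with $\theta_1^*>0$ small. All the original assumptions hold, with traffic slack $\epsilon=\mu(\theta_1^*/2)-1/2$. As $\epsilon\to0$, we have $1-\rho\sim3\epsilon$ and ${\rm Var}(B_1)\to2$, which gives the following values.

| Regret requirement | Optimal $M_T/\log T$, to leading order |
|---|---|
| None (FIFO) | $1/(3\epsilon)$ |
| $\widetilde{\mathcal O}(T^{-1/4})$ | $1/(9\epsilon^2)$ |
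| $\widetilde{\mathcal O}(T^{-1/2})$ | $2/(9\epsilon^2)$ |
| Zero (oracle) | $4/(9\epsilon^2)$ |

## 7 Conclusion

We determined the smallest longest wait compatible with each polynomial rate of queue length regret. Up to the minimax exponent $1/2$, learning the service rates does not change this frontier. The results are asymptotic in $T$ for each fixed instance. Open directions include (i) the exact frontier when the rate distribution has atoms, (ii) bounds that are uniform in load and horizon, and (iii) parallel service.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

We have $V_r(t+1)=V_r(t)-J_r(t)+B_t^r$. The oracle obeys the same recursion with $\mathbf 1\{V_r^*(t)>0\}$ in place of $J_r(t)$. Subtracting gives the recursion for $D_r$. A decrease requires $V_r^*(t)=0$ and $V_r(t)\ge1$, so $D_r\ge0$ by induction.

Given a policy's history and its past effectiveness coins, the remaining size of a waiting job $j$ is ${\rm Geom}(p_j)$. Hence
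$$\int_0^1V_r(t)\,dr=\sum_{j\in\mathcal X_t}p_j\cdot(\text{remaining size of }j)$$
has conditional mean $Q(t)$. Apply this to both policies. ∎

### A.2 Proof of Proposition 4.2

The function $\Lambda$ is strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)=\rho$. Thus, within $(0,b(p_0))$, the inequality $\Lambda(z)<z$ holds exactly on $(0,\gamma_{\rm F})$. Since $\Lambda(z)\ge\rho z$, we get $0<\gamma_{\rm B}\le(1-\rho)\gamma_{\rm F}$, so $p_0\in\mathcal Q$.

Taking $z=s\in(\gamma(q),\gamma_{\rm F})$ gives $\Phi_q(\gamma(q),s,z)=e^{\Lambda(s)-s}<1$. Therefore
$$\gamma_{\rm B}\le\gamma(q)<\gamma_{\rm F}\le\nu(q)\qquad(q\in\mathcal Q). \tag{2}$$
Each bracket in (1) is affine in $\alpha$. The opening claims and the lower bound in (a) now follow.

**(a)** For $0<s<p$, we have $s/p\le\ell_p(s)\le\varphi_p(s)-1\le s/(p-s)$. Hence $\Lambda(z)\le\rho z/(1-z/p_0)$ for $0\le z<p_0$. This gives $\gamma_{\rm F}\ge(1-\rho)p_0$, and so $\gamma_{\rm B}\le\gamma_{\rm F}^2/p_0$.

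If $\gamma(q)\le\gamma_{\rm F}/2$, take $s=p_0/3$ and $z=3\gamma_{\rm F}/4$. Then $\gamma(q)\ell_p(s)/s\le z/p\le\ell_p(z)$ for all $p\ge p_0$, so $\Phi_q=e^{\Lambda(z)-z}<1$. Thus $\nu(q)\ge p_0/3$, and the bracket is at most $\alpha/\gamma_{\rm B}+3/p_0$.

If $\gamma(q)>\gamma_{\rm F}/2$, the bracket is at most $(1+\alpha)/\gamma_{\rm F}$. The excess of this over $\max\{1/\gamma_{\rm F},\alpha/\gamma_{\rm B}\}$ is largest at $\alpha=\gamma_{\rm B}/\gamma_{\rm F}$. There it equals $\gamma_{\rm B}/\gamma_{\rm F}^2\le1/p_0$.

**(b)** Fix $s_1\in(\gamma_{\rm F},b(p_0))$. On $[\gamma_{\rm B},s_1]$, the function $\log(\ell_p(s)/s)$ is $C$-Lipschitz in $s$, uniformly over $p\in[p_0,p_1]$. Put $\Delta=\gamma_{\rm F}-\gamma(q)$, $s=\gamma_{\rm F}+c\Delta$ and $z=\gamma_{\rm F}-c\Delta$. For a small $c>0$ independent of $q$, we have $s\le s_1$ and
$$\log\big(z/\gamma(q)\big)\ge(1-c)\Delta/\gamma_{\rm F}\ge2Cc\Delta .$$
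So $\gamma(q)\ell_p(s)/s\le\ell_p(z)$ for all $p$, which gives $\nu(q)\ge s$. The bracket exceeds $1/\gamma_{\rm F}$ by at most
$$\frac{\Delta}{\gamma_{\rm F}}\Big(\frac\alpha{\gamma_{\rm B}}-\frac{(1-\alpha)c}{s_1}\Big),$$
which is negative for small $\alpha$.

**(c)** Near zero, $\Lambda(z)=\rho z+{\rm Var}(B_1)z^2/2+\mathcal O(z^3)$, with constants depending only on $S$. Also $\underline p\rho^2\le{\rm Var}(B_1)\le2/\underline p^2$. The positive root and the maximum of the concave function $z-\Lambda(z)$ therefore have the stated asymptotics. ∎

## B Proofs for the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

If $\gamma_{\rm F}=b(p_0)$, take $n=1$ and $r>p_0$ with $b(r)w<1$. The probability is at least $\lambda H(r)e^{-b(r)(1+wL)}$.

Otherwise $\Lambda(\gamma_{\rm F})=\gamma_{\rm F}$ and $x:=\Lambda'(\gamma_{\rm F})>1$. By Lemma E.1,
$$\mathbb P(B_1+\dots+B_n\ge nx)=e^{-n\gamma_{\rm F}(x-1)+o(n)}.$$
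Take $n=\lceil wL/(x-1)\rceil$.

These jobs cannot be attempted before round $2$. The last of them to depart does so no earlier than round $1+n+wL$, and it arrived by round $n$. ∎

### B.2 Proof of Lemma 5.2

Choose $q\in\mathcal Q$ with $w<\alpha/\gamma(q)+(1-\alpha)/\nu(q)$. We take $\mathcal T=\mathcal T_1\cap\mathcal T_2$, where $\mathcal T_1$ concerns the first $n$ rounds and $\mathcal T_2$ concerns the next $a$. The two events are independent.

**The last $a$ rounds.** Let $\mathcal T_2$ require all partial sums of $B_{n+1}^{r'}-1,\dots,B_{n+a}^{r'}-1$ to be nonnegative. We will always have $H(r')<H(q)$. Then $\Lambda_{r'}\ge\Lambda_q$ on $[0,\infty)$, and $\Lambda_{r'}(z)=\infty$ for $z\ge b(q)$. Lemmas E.1 and E.2 give
$$\mathbb P(\mathcal T_2)\ge e^{-\gamma(q)a-o(a)}. \tag{3}$$

**Case 1: $\nu(q)=b(p_0)$.** One slow job suffices. By Lemma E.4, we can choose $q>p_0$ with $w<\alpha/\gamma(q)+(1-\alpha)/b(p_0)$. Choose $p_0<r<r'$ so close to $p_0$ that $H(r')<H(q)$ and
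$$\bar w:=\alpha/\gamma(q)+(1-\alpha)/b(r)>w .$$
Fix $w/\bar w<c_0<c<1$. Set $n=2$ and $a=\lceil c_0\alpha L/\gamma(q)\rceil$.

Let $\mathcal T_1$ require $B_1^{r'}\ge2$ and an arrival of rate at most $r$ in round $2$. Its probability is a positive constant, so (i) and (ii) hold. Part (iii) follows from $\mathbb P(N_2\ge x\mid p_2)\ge e^{-b(r)x}$ with $x=c_0(1-\alpha)L/b(r)$.

**Case 2: $\nu(q)<b(p_0)$.** Put $g=\gamma(q)$. Choose $s\in(\nu(q),b(p_0))$ with $\bar w:=\alpha/g+(1-\alpha)/s>w$. By (2), $g<\gamma_{\rm F}<s$. Write $\chi(p)=\varphi_p(s)^{g/s}$ and $\Phi(z)=\Phi_q(g,s,z)$. The choice of $s$ gives $\Phi\ge1$.

*Step 1: a tilted law.* For $0<z\le s$, the two terms in the maximum defining $\Phi$ tie with probability zero. This follows from Lemma E.3 and Assumption 3.3 when $z<s$, and from $g<s$ when $z=s$. So $\Phi$ can be differentiated under the expectation. We have
$$(\log\Phi)'(0+)\le\rho-1<0,\qquad (\log\Phi)'(s)=\Lambda'(s)-1>0 .$$
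Hence a minimizer $z$ of $\Phi$ on $[0,s]$ is interior, and $\Phi'(z)=0$.

The set $\{p\in[p_0,q]:\chi(p)\ge\varphi_p(z)\}$ has positive probability. Otherwise $\Lambda(z)\ge z$ and $\Lambda'(z)=1$, contradicting strict convexity. By Lemma E.3, this set is an interval $[p_0,q']$.

Let $\xi_i=\log\chi(p_i)$ if round $i$ brings a job of rate at most $q'$, and $\xi_i=0$ otherwise. Tilt each round independently by the density
$$e^{z(B_i^{q'}-1)+\xi_i}/\Phi(z).$$
Write $\widetilde{\mathbb E}$ for the tilted expectation. The equation $\Phi'(z)=0$ says that $\widetilde{\mathbb E}B_i^{q'}=1$. The tilted variance of $B_i^{q'}$ is finite and positive.

Counting rounds without arrivals as zero, define
$$u=\widetilde{\mathbb E}\xi_i,\qquad h=\widetilde{\mathbb E}\big[\ell'_{p_i}(s);\,p_i\le q'\big],\qquad v=\widetilde{\mathbb E}\big[s\ell'_{p_i}(s)-\ell_{p_i}(s);\,p_i\le q'\big].$$
Strict convexity of $\ell_p$ gives $s\ell_p'(s)>\ell_p(s)$, so $v>0$. By construction, $h=u/g+v/s$.

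*Step 2: accumulating slow jobs.* Fix a small $\varepsilon>0$. Choose $r<r'$ with $H(r')<H(q')$. Take $H(r)$ so close to $H(q')$ that replacing $q'$ by $r$ in the restriction defining $h$ loses less than $\varepsilon$. Consider the event
$$n\le\sum_{i\le n}B_i^{q'}\le n+\sqrt n,\qquad \sum_{i\le n}\xi_i\le(u+\varepsilon)n,$$
$$\sum_{j\in\mathcal S}\ell'_{p_j}(s)\ge(h-\varepsilon)n,\qquad \sum_{j\in\mathcal S}\big(s\ell'_{p_j}(s)-\ell_{p_j}(s)\big)\le(v+\varepsilon)n .$$
By the central limit theorem and the law of large numbers, its tilted probability stays bounded away from zero. Since $\Phi(z)\ge1$, its original probability is at least $e^{-(u+\varepsilon)n-\mathcal O(\sqrt n)}$.

The event is invariant under cyclic shifts of the rounds. Let $\mathcal T_1$ add the requirement that all partial sums of $B_i^{q'}-1$ are nonnegative. By Lemma E.2, for large $n$,
$$\mathbb P(\mathcal T_1)\ge e^{-(u+2\varepsilon)n}. \tag{4}$$
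Since $B_i^{r'}\ge B_i^{q'}$, property (ii) holds on $\mathcal T_1\cap\mathcal T_2$.

*Step 3: their sizes.* Given the rates, tilt each $N_j$ with $j\in\mathcal S$ by the density $e^{sN_j-\ell_{p_j}(s)}$. Their sum then has mean $\sum_{\mathcal S}\ell'_{p_j}(s)$ and variance $\mathcal O(n)$. With tilted probability at least $1/2$, it lies within $\mathcal O(\sqrt n)$ of this mean. Undoing the tilt shows that on $\mathcal T_1$, for large $n$,
$$\mathbb P\Big(\sum_{j\in\mathcal S}N_j\ge(h-2\varepsilon)n\ \Big|\ \text{arrivals, rates}\Big)\ge e^{-(v+2\varepsilon)n}. \tag{5}$$

*Step 4: choosing the lengths.* By (4) and (5), the event $\sum_{i\le n}(B_i-1)\ge(h-2\varepsilon)n$ has probability at least $e^{-(u+v+4\varepsilon)n}$. Since $\Lambda(\gamma_{\rm F})=\gamma_{\rm F}$, Chernoff's bound makes it at most $e^{-\gamma_{\rm F}(h-2\varepsilon)n}$. Letting $\varepsilon\to0$ yields $\gamma_{\rm F}h\le u+v$.

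Put $\bar n=(1-\alpha)/v$ and $\bar a=(\alpha-u\bar n)/g$. Then
$$\bar w=\bar a+h\bar n\le\bar a+\frac{(u+v)\bar n}{\gamma_{\rm F}}=\frac1{\gamma_{\rm F}}+\bar a\Big(1-\frac g{\gamma_{\rm F}}\Big).$$
Since $\bar w>1/\gamma_{\rm F}$ and $g<\gamma_{\rm F}$, we conclude that $\bar a>0$.

Fix $w/\bar w<c_0<c<1$. Set $n=\lceil c_0\bar nL\rceil$ and $a=\lceil c_0\bar aL\rceil$. Recall that $u\bar n+g\bar a=\alpha$ and $v\bar n=1-\alpha$. For small enough $\varepsilon$, (3) and (4) give (i), and (5) gives (iii). ∎

### B.3 Proof of Lemma 5.3

On $\mathcal T$, property (ii) gives $V_{r'}^*(t)>0$ for $2\le t\le n+a$. By Lemma 4.1, for every level $x\in[r,r']$, the difference $D_x$ cannot decrease in these rounds. It increases whenever a job of $\mathcal S$ is attempted. So on $\mathcal T\setminus\mathcal U$, we have $D_x\ge1$ after the block. All other contributions to the integral in Lemma 4.1 are nonnegative, which proves the regret bound.

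The event $\mathcal T$ does not involve the sizes in $\mathcal S$. Neither does the policy's trajectory up to its first decision to attempt a job of $\mathcal S$. This proves the second claim.

On $\mathcal U$, the last job of $\mathcal S$ departs no earlier than round $n+a+\sum_{\mathcal S}N_j$. It arrived by round $n$, which proves the third claim. ∎

## C Proofs for the Lemmas in Section 6

### C.1 Proof of Lemma 6.1

Realize the process by giving each job its own random numbers for server draws and outcomes. The models, and the number of attempts $\widetilde N_j$ needed by each job, are then defined batch by batch regardless of service order. Set $\widetilde N_j=0$ if no job arrives.

**Regression.** We use the standard likelihood argument (Zhang, 2006). Given the earlier batches, the $n=2^{m-2}$ rounds of $I_{m-2}$ provide i.i.d. observations. For $\theta\in\Theta^K$ with model $f_\theta$, put
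$$\mathcal L(\theta)=\mathbb E_X\sum_k\pi_{m-2}(k\mid X)(f_\theta-f)^2(X,k).$$
Let ${\rm LR}(\theta)$ be its likelihood ratio against $\theta^*$. The inequality $\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1-(x-y)^2/2$ gives $\mathbb E\sqrt{{\rm LR}(\theta)}\le e^{-\lambda n\mathcal L(\theta)/2}$.

Take the $K$-fold product of a $1/n$-net of $\Theta$, which has at most $(1+2Sn)^{dK}$ points. By Markov's inequality and a union bound, with probability at least $1-2^{-12m}$ every net point satisfies
$$\lambda n\mathcal L(\theta)\le-\log{\rm LR}(\theta)+\mathcal O(m).$$
Each log-likelihood term is $1$-Lipschitz, so the net point nearest the estimator has $\log{\rm LR}\ge-1$. Define $v_m(x)=\sum_k\pi_{m-2}(k\mid x)(\hat f_m-f)^2(x,k)$. With the same probability,
$$\mathbb E_Xv_m(X)=\mathcal O(m2^{-m}). \tag{6}$$

**Mean error.** Fix $x$ and suppress it. Let $\Delta(k)=p-f(k)$ and $\hat\Delta_m(k)=\hat p_m-\hat f_m(k)$. Define
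$$\zeta_m=\max_k\big\{|\hat f_m(k)-f(k)|-\Delta(k)/4\big\}\in[0,1].$$
Evaluating at the true and the estimated best servers gives $|\hat p_m-p|\le\zeta_m$. Hence $|\hat\Delta_m(k)-\Delta(k)|\le2\zeta_m+\Delta(k)/4$. Since $\sum_k\pi_m(k)\hat\Delta_m(k)\le K2^{-m/2}$, a job $j\in I_m$ satisfies
$${\rm err}_j\le4\zeta_m(x^{(j)})+2K2^{-m/2}. \tag{7}$$

Put $\Gamma=2^{(m-2)/2}$. Every server has $1/\pi_{m-2}(k)\le K+\Gamma\hat\Delta_{m-2}(k)$, so
$$|\hat f_m(k)-f(k)|\le\sqrt{v_m\big(K+\Gamma\hat\Delta_{m-2}(k)\big)}\le2\Gamma v_m+\frac K{8\Gamma}+\frac{\hat\Delta_{m-2}(k)}8 .$$
Substituting $\hat\Delta_{m-2}\le\frac54\Delta+2\zeta_{m-2}$ gives
$$\zeta_m\le\zeta_{m-2}/4+2\Gamma v_m+K/(8\Gamma).$$
By (6), $\mathbb E\zeta_m(X)\le\mathbb E\zeta_{m-2}(X)/4+\mathcal O(m2^{-m/2})$. Induction gives $\mathbb E\zeta_m(X)=\mathcal O(m2^{-m/2})$. The contexts of batch $m$ are independent of $\hat f_m$, so (7) proves the first claim.

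**Uniform error.** We have $\pi_{m-2}\ge1/(K+\Gamma)$, and $\dot\mu\ge\underline p(1-\underline p)$ on $[-S,S]$. Thus (6) implies
$$\mathbb E_X\big(X^\top(\hat\theta_k-\theta_k^*)\big)^2=\mathcal O(m2^{-m/2})\quad\text{for every }k.$$
The support of $X$ lies in the range of $\mathbb E[XX^\top]$, and this matrix is positive definite on its range. Hence $\zeta_m=\mathcal O(\sqrt m\,2^{-m/4})$ uniformly on the support.

With probability $1-\mathcal O(t^{-6})$, (6) holds for every batch meeting $[\sqrt t,t]$. By (7), this gives the error requirement of $\mathcal E_t$ for large $t$.

**Busy periods.** Since $\rho<1$, there are small $z,c>0$ with the following property. Given the earlier jobs, the mean of $e^{z(\widetilde N_j-1)}$ is at most $e^{-c}$ whenever $j$ is large and its batch satisfies (6). It is always at most a constant $C\ge1$, because $\tilde p_j\ge\underline p$.

If $t_0$ is the last empty round up to $t$, then $\sum_{j=t_0}^{t-1}(\widetilde N_j-1)\ge0$. Consider the probability that this occurs and that (6) holds for all batches meeting $[\sqrt t,t]$. By Chernoff's bound, it is at most $e^{-c(t-t_0)}$ if $t_0\ge\sqrt t$, and at most $C^{\sqrt t}e^{-c(t-\sqrt t-1)}$ otherwise. Sum over $t_0<t-\omega_t$ and take $C_1$ large. ∎

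### C.2 Proof of Lemma 6.2

We first record two estimates.

**Changing the rates.** The event defining ${\rm risk}_j$ is decided by at most $w\log j$ coin flips. Suppose the jobs involved have ${\rm err}_i\le j^{-1/6}$. Replacing their scores by $p_i$ or $\tilde p_i$ then changes its probability by a factor of at most
$$(1+j^{-1/6}/\underline p)^{w\log j}\le2\qquad\text{for large }j. \tag{8}$$

**One-round drift.** Give each waiting job a weight of at least $1$, and let $Y$ be the product of the weights. Suppose the attempted job $i$ has weight at least $\varphi_{p_i}(z)$ and satisfies $\tilde p_i\ge p_i-t^{-1/6}$. Suppose an arrival of rate $p$ receives weight $y(p)$. Since $1-p+p/\varphi_p(z)=e^{-z}$, the round multiplies the conditional mean of $Y$ by at most
$$(e^{-z}+t^{-1/6})\big(1-\lambda+\lambda\mathbb Ey(P)\big). \tag{9}$$

**Step 1: parameters.** For each $q\in[p_0,p_1]$, there are $g,s,z_0$ with
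$$0<g<\gamma(q),\qquad \Phi_q(g,s,z_0)<1,\qquad \alpha/g+(1-\alpha)/s<w. \tag{10}$$
If $q\in\mathcal Q$, take an admissible $s$ near $\nu(q)$ and $g$ just below $\gamma(q)$. This works because $\Phi_q$ is nondecreasing in $g$. If $q\notin\mathcal Q$, take $g=s=z_0\in(1/w,\gamma_{\rm F})$.

Choose $z_2\in[0,b(q))$ such that $z_2-\Lambda_q(z_2)$ exceeds $g$ and is at least $z_0-\Lambda_q(z_0)$. Put $z_1=\max\{z_0,z_2\}$ and $\chi(p)=\varphi_p(s)^{g/s}$. Define three weight functions.

| | $p\le q$ | $p>q$ |
|---|---|---|
| $y_0(p)$ | $\max\{\varphi_p(z_0),\chi(p)\}$ | $\varphi_p(z_0)$ |
| $y_1(p)$ | $\chi(p)$ | $\varphi_p(z_1)$ |
| $y_2(p)$ | $1$ | $\varphi_p(z_2)$ |

Let $\kappa_l=e^{-z_l}(1-\lambda+\lambda\mathbb Ey_l(P))$. We claim that
$$\kappa_0<1,\qquad\kappa_1<1,\qquad\kappa_2<e^{-g}. \tag{11}$$
The first and last inequalities hold by our choices. The middle one is equivalent to
$$\lambda\mathbb E[\chi(P)-1;\,P\le q]<e^z\big(1-e^{-(z-\Lambda_q(z))}\big)\quad\text{at }z=z_1 .$$
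This holds at $z=z_0$ because $\kappa_0<1$. If $z_2>z_0$, both factors on the right are at least as large at $z_2$. This proves (11).

We next allow for ranking errors near $q$. Fix $\beta_0>0$ with $b(q-\beta_0)>z_1$. On the band $(q-\beta,q+\beta]$, redefine all three weights to be the constant $\max\{\chi(p_0),\varphi_{q-\beta_0}(z_1)\}$. By Assumption 3.3, (11) persists for small $\beta\in(0,\beta_0]$.

By compactness, finitely many intervals $(q-\beta/2,q+\beta/2)$ cover $[p_0,p_1]$. We keep only their centers and parameters.

**Step 2: the history before a switch.** Suppose $t$ is large, $\mathcal E_t$ holds, and the mode switches to FIFO in round $t$. Step 2 of the algorithm cannot apply. So some waiting job $j\ge t-\omega_t$ has ${\rm risk}_j(t)\ge j^{\alpha-1}$. Let $\mathcal S=\{i\in\mathcal X_t:i\le j\}$, and choose a center $q$ within $\beta/2$ of $\max_{i\in\mathcal S}p_i$.

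Let $t_0$ be the last empty round before $t$. All rounds in $(t_0,t)$ are in priority mode, so each attempts a job whose rate is within $2t^{-1/6}$ of the highest present. In particular, all rounds in $(j,t)$ attempt rates above $q-\beta$.

Let $t_1$ be the last round before $t$ that does not attempt such a rate. Then $t-\omega_t\le t_0\le t_1\le j$, and the following event $\mathcal A$ holds:

- The queue is empty in round $t_0$.
- All jobs waiting in round $t_1$ have rate at most $q$.
- Every round in $(t_0,t)$ attempts a job with $\tilde p_i\ge p_i-t^{-1/6}$.
- Every round in $(t_1,t)$ attempts a job of rate above $q-\beta$.

**Step 3: a potential in three phases.** Fix deterministic $(q,t_0,t_1,j)$. Call $[t_0,t_1)$, $[t_1,j]$ and $(j,t)$ phases $0$, $1$ and $2$. Arrivals in phase $l$ receive weight $y_l$. When phase $1$ begins, change all weights to $y_1$. When phase $2$ begins, change the weights of jobs of rate above $q+\beta$ to $y_2$.

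On $\mathcal A$, neither change increases the product $Y$. The first involves only rates at most $q$, and the second uses $z_2\le z_1$. Moreover, every round of phase $l$ other than $t_0$ and $t_1$ attempts a job of weight at least $\varphi_{p_i}(z_l)$. Those two rounds multiply the mean of $Y$ by at most a constant.

Each condition in $\mathcal A$ is decided before the server draw of its round. We may therefore iterate (9) and (11), starting from $Y=1$. The product $Y_t$ in round $t$ satisfies
$$\mathbb E\big[e^{g(t-1-j)}Y_t\,\mathbf 1_{\mathcal A}\big]=\mathcal O(1). \tag{12}$$

In the situation of Step 2, the jobs of $\mathcal S$ still carry their weights $y_1\ge\chi$. Hence $Y_t\ge\prod_{i\in\mathcal S}\chi(p_i)$. By (8) and Chernoff's bound,
$$j^{\alpha-1}\le{\rm risk}_j(t)\le2e^{s(t-1-j)}j^{-sw}\prod_{i\in\mathcal S}\varphi_{p_i}(s).$$
Raising this to the power $g/s$ gives
$$e^{g(t-1-j)}Y_t\ge2^{-g/s}\,j^{\,g(w-(1-\alpha)/s)}.$$
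By (10), the exponent of $j$ is at least $\alpha+2\eta$, for one $\eta\in(0,1)$ common to all centers.

Apply Markov's inequality to (12), and sum over the centers and the $\mathcal O(\log^3t)$ triples $(t_0,t_1,j)$. Together with Lemma 6.1, a switch in round $t$ has probability $\mathcal O(t^{-\alpha-2\eta}\log^3t)$. On $\mathcal E_t$, FIFO mode in round $t$ requires a switch in $[t-\omega_t,t]$. A union bound completes the proof. ∎

## D Regret Analyses

### D.1 Proof of Theorem 5.4

It suffices to consider $0<w<w^*(\alpha)$. If $\alpha=1$, decrease it slightly while keeping this inequality. The conclusion for the smaller exponent implies the one required. So assume $\alpha<1$.

**(a)** Put $L=\log(1/\delta)$, and place one block so that it ends in round $T-1$. The hypothesis bounds the probability that one of its jobs waits more than $wL$ by $\mathcal O(L\delta)$. If $w<1/\gamma_{\rm F}$, this contradicts Lemma 5.1 for small $\delta$.

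Otherwise, suppose that $R_T<\delta^\alpha$. Lemmas 5.2 and 5.3 give
$$\mathbb P(\mathcal T\cap\mathcal U)\ge\delta^{c\alpha}-\delta^\alpha/(r'-r)\ge\delta^{c\alpha}/2 .$$
This event does not depend on the sizes in $\mathcal S$, so $\mathbb P(\mathcal T\cap\mathcal U\cap\mathcal Z)\ge\delta^c/2$. For small $\delta$, this again contradicts the bound $\mathcal O(L\delta)$.

**(b)** Put $L=\log T$, and place $m=\Theta(T/\log T)$ disjoint blocks in $[1,T-1]$. If $w<1/\gamma_{\rm F}$, the events of Lemma 5.1 are independent. Then $\mathbb P(M_T\le wL)\le\exp(-mT^{-c})$ for every policy.

Otherwise, the number of blocks in which $\mathcal T$ occurs is binomial with mean at least $mT^{-c\alpha}$. Regret is nonnegative, so by Lemma 5.3 the expected number of blocks with $\mathcal T\setminus\mathcal U$ is at most
$$\frac1{r'-r}\sum_{t\le T}R_t\le T^{1-\alpha+o(1)}.$$
Apply Chernoff's inequality to the first count and Markov's to the second. For some $\eta>0$, with probability $1-\mathcal O(T^{-\eta})$, at least $m'=\lfloor mT^{-c\alpha}/4\rfloor$ blocks have $\mathcal T\cap\mathcal U$.

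Reveal the blocks in order, exposing the sizes in $\mathcal S$ last within each block. Whenever $\mathcal T\cap\mathcal U$ occurs, $\mathcal Z$ has conditional probability at least $T^{-c(1-\alpha)}$. The probability that $m'$ such trials occur and all fail is at most
$$\exp\big(-m'T^{-c(1-\alpha)}\big)=\exp\big(-T^{1-c-o(1)}\big).$$

In both cases, $\mathbb P(M_T\le w\log T)$ is summable along $T=2^i$. The Borel–Cantelli lemma and the monotonicity of $M_T$ give $\liminf M_T/\log T\ge w$ almost surely. Since $w$ was an arbitrary number below the frontier, the claim follows. ∎

### D.2 Proof of Theorem 6.3

**Regret.** Whenever the learner's queue is empty, every $D_r$ is zero. Also $V_r^*\le V_r$. So on $\mathcal E_T$, Lemma 4.1 gives
$$\int_0^1D_r(T)\,dr\le\sum_{t=T-\omega_T}^{T-1}\int_0^1\big(\mathbf 1\{V_r(t)>0\}-J_r(t)\big)\,dr .$$
Each summand is nonnegative, and it vanishes in empty rounds. If job $i$ is attempted, its conditional mean is $\max_{j\in\mathcal X_t}p_j-\tilde p_i$. This is at most $1$ in general, and at most $\sum_{j\in\mathcal X_t}{\rm err}_j$ in priority mode.

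On $\mathcal E_t$, all waiting jobs arrived in the last $\omega_t$ rounds. By Lemmas 6.1 and 6.2, each summand therefore has expectation
$$\mathcal O(T^{-1/2}\log^2T)+\mathcal O(T^{-\alpha-\eta}).$$
The event $\mathcal E_T^c$ contributes at most $\mathbb E[Q(T);\mathcal E_T^c]=\mathcal O(T^{-4})$. Summing proves the regret bound. With true rates and best servers, every ${\rm err}_j$ is zero, and the first term disappears.

**Waiting time.** Let $\tau_j$ be the first round in FIFO mode in which job $j$ is waiting. Put $t'=j+\lfloor w\log j\rfloor+1$. If $W_j>w\log j$, the job is present in round $t'$ with risk $1$. Hence $\tau_j\le t'$.

From round $\tau_j$ until job $j$ departs, service is FIFO. Work on $\mathcal E_{j+1}$, which is determined by round $\tau_j$. The conditional probability of a miss is then ${\rm risk}_j(\tau_j)$ computed with the rates $\tilde p_i$, and (8) applies.

*Case $\tau_j=j+1$.* Fix $z\in(1/w,\gamma_{\rm F})$. By (8) and Chernoff's bound, the conditional probability of a miss is at most
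$$2j^{-zw}\prod_{i\in\mathcal X_{j+1}}\varphi_{p_i}(z).$$
Apply (9) with weights $\varphi_p(z)$, starting from each possible last empty round. Since $\Lambda(z)<z$, the product has expectation $\mathcal O(\log j)$ on $\mathcal E_{j+1}$. This case contributes $\mathcal O(j^{-zw}\log j)$.

*Case $\tau_j>j+1$.* The preceding round was in priority mode, so ${\rm risk}_j(\tau_j-1)<j^{\alpha-1}$. In one round, the job's age grows by one and the set of older jobs can only shrink. By memorylessness of $G_j$,
$$\mathbb P\Big(\sum_i G_i>x\Big)\ge\underline p\ \mathbb P\Big(\sum_i G_i>x-1\Big)\quad\text{for every }x .$$
Hence ${\rm risk}_j(\tau_j)\le j^{\alpha-1}/\underline p$. Lemma 6.2 gives $\mathbb P(\tau_j\le t')=\mathcal O(j^{-\alpha-\eta}\log j)$. This case contributes $\mathcal O(j^{-1-\eta}\log j)$.

Adding $\mathbb P(\mathcal E_{j+1}^c)=\mathcal O(j^{-5})$ proves the tail bound. By the Borel–Cantelli lemma, only finitely many jobs miss their limit. Each of those still departs under FIFO, since every attempt succeeds with probability at least $\underline p$. The almost sure statement follows. ∎

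### D.3 Proof of Corollary 6.4

The lower limits for FIFO and the oracle come from Appendix D.1, using $\alpha=1$ for the oracle.

Under best-server FIFO, $W_j\le1+\max_{i\le j}\sum_{l=i}^j(B_l-1)$. So $\mathbb P(M_T\ge n)=\mathcal O(Te^{-zn})$ for every $z\in(0,\gamma_{\rm F})$.

Under the oracle, $M_T\ge n$ requires a busy period of at least $n$ rounds. This means that $B_i+\dots+B_{i+n-1}\ge n$ for some $i\le T$, which has probability at most $Te^{-\gamma_{\rm B}n}$. The Borel–Cantelli lemma along powers of two gives both upper limits.

Parts (a) and (b) now follow from Theorems 5.4 and 6.3 together with Proposition 4.2(a) and (c). ∎

## E Auxiliary Lemmas

**Lemma E.1** (Cramér's theorem; Dembo and Zeitouni, 1998, Corollary 2.2.19 and Lemma 2.2.5). *If $Z_i$ are i.i.d. and nonnegative and $x\ge\mathbb EZ_1$, then*
$$\frac1n\log\mathbb P(Z_1+\dots+Z_n\ge nx)\to-\sup_{z\ge0}\{zx-\log\mathbb Ee^{zZ_1}\}.$$

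**Lemma E.2** (the classical cycle lemma). *Consider $n$ i.i.d. rounds, where round $i$ determines a number $Z_i$. Let $\mathcal C$ be an event that is invariant under cyclic shifts and on which $\sum_iZ_i\ge0$. Then $\mathcal C$ occurs with all partial sums nonnegative with probability at least $\mathbb P(\mathcal C)/n$.*

*Proof.* Starting just after a minimum of the partial sums makes them all nonnegative. The $n$ shifts have the same law, so a union bound applies. ∎

**Lemma E.3.** *For $0<z<s<b(p_0)$, the ratio $\ell_p(s)/\ell_p(z)$ is strictly decreasing in $p\in[p_0,1)$.*

*Proof.* We have $\log\ell_p(z)=\psi\big(\log(1-e^{-z})-\log p\big)$, where $\psi(x)=\log\sum_{i\ge1}e^{ix}/i$ is strictly convex on $x<0$. The logarithm of the ratio is the increment of $\psi$ over an interval of fixed length. This interval moves left as $p$ grows. ∎

**Lemma E.4.** *As $q\downarrow p_0$, we have $\gamma(q)\to\gamma_{\rm B}$.*

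*Proof.* Take $q_n\downarrow p_0$, and choose $z_n<b(q_n)$ within $1/n$ of the supremum defining $\gamma(q_n)$. Along a subsequence, $z_n\to z_\infty\le b(p_0)$, and $z_\infty\ge\gamma_{\rm B}>0$. For $0\le z<z_\infty$, monotone convergence gives $\liminf\Lambda_{q_n}(z_n)\ge\Lambda(z)$. Hence
$$\lim_n\gamma(q_n)\le z_\infty-\Lambda(z)\le\gamma_{\rm B}+z_\infty-z .$$
Let $z\uparrow z_\infty$. The reverse inequality holds by monotonicity. ∎
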